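# Estimation of Additive Models with Lagged Endogenous Variables when the Design Density is Known

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper studies what the density of the regressors reveals about an additive time series regression when some regressors are lags of the response. The variables have compact or finite supports, and their density is known and bounded away from zero and infinity. The data are strongly mixing, and the errors need only have mean zero given the regressors. The answer depends on the arithmetic of the lags. Suppose that each lag has its own component. If a lag is the difference of two lags of the model, its component has an unbiased root-n consistent estimator that requires no smoothing. For every other lag, the usual nonparametric rate is minimax at the least favourable density. A similar dichotomy holds for multivariate and mixed discrete-continuous components. For each density satisfying a regularity condition, we obtain the pointwise minimax risk up to constants. Finally, suppose that some lag is a difference of two lags in two ways, and that the regression function is smooth and depends on the longest lag. Then, for a Baire generic Markov transition law, the density alone determines the whole regression function, discrete components included.

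**Keywords:** Additive models, marginal integration, lagged endogenous variables, strong mixing conditions, minimax rates, identification

**AMS Codes:** 62G08, 62G20, 62M10

## 1 Introduction

The density of the explanatory variables, or design density, is often treated as known in the theory of nonparametric regression. With independent observations this is regarded as a harmless simplification, since that density says nothing about the regression function. We ask whether it remains harmless when the explanatory variables include lags of the response.

In additive models, a component with $k$ derivatives and $d$ continuous arguments is estimated at the rate $n^{-k/(2k+d)}$. See Stone (1985), Linton and Nielsen (1995) and Fan, Härdle and Mammen (1998) for independent data, and Tjøstheim and Auestad (1994) and Wang and Yang (2007) for autoregressions. Camlong-Viot, Rodríguez-Póo and Vieu (2006) treat continuous, discrete and mixed components under strong mixing, and one of their aims is to admit lagged endogenous regressors. They integrate the internal estimator of Jones, Davies and Park (1994), which divides by the true design density. They obtain the above rate for continuous and mixed components, and an unbiased root-n estimator for discrete ones. Their framework thus combines a known design density with lagged responses, and this combination is the source of our question.

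Known or parametric marginal laws have been studied from other angles. Kessler, Schick and Wefelmeyer (2001) and Penev, Peng, Schick and Wefelmeyer (2004), whose work is the closest to ours, show that a model for the stationary law of a Markov chain can be used to reduce asymptotic variances. Their targets are already root-n estimable. For a scalar diffusion with known diffusion coefficient, the invariant density determines the drift (Banon, 1978), but this uses complete knowledge of the noise. Ferrere, Gamboa and Loubes (2026) compare known and unknown marginal densities in additive regression with independent data, and known marginals lead there to the classical rate. To our knowledge, the effect of a known design density on the rates in an additive autoregression has not been considered.

We show that the effect can be large. If a block of lags, together with the response, can be moved back in time so as to fall inside the set of regressors, its component behaves like a discrete one. It has an unbiased root-n estimator, whatever its dimension and smoothness. For all other blocks, the rates of Camlong-Viot et al. (2006) are optimal at the least favourable density. These results come with an exact local description of the regression functions compatible with a regular design density, which gives the minimax risk at each such density. We also characterize the lag structures for which the density generically determines the regression function without any data.

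Section 2 introduces the model and the root-n estimator. Section 3 treats identification and optimal rates. Section 4 applies the results to some common lag structures. All proofs are in the Appendix.

## 2 Additive Regression with Lagged Endogenous Variables

Let $Y_t$ take values in $[0,1]$, and let $J$ be a finite set of positive integers with largest element $p$. Let $Z_t$ be a possibly empty vector of further regressors, each valued in $[0,1]$ or in a finite set with at least two points. Put
$$X_t=\big((Y_{t-j})_{j\in J},Z_t\big),\qquad W_t=(Y_t,Z_{t+1}),$$
so that $X_t$ is a subvector of $(W_{t-1},\dots,W_{t-p})$. We observe $(X_t,Y_t)$ for $t=1,\dots,n$. On any product of such sets, $\lambda$ denotes the uniform probability measure. Densities and the norms $\|\cdot\|_r$ refer to $\lambda$.

The regressors are partitioned into blocks $B$, and the regressor $Y_{t-j}$ is identified with the integer $j$. The model is
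$$Y_t=m(X_t)+\epsilon_t=\omega+\sum_B\eta_B(X_{B,t})+\epsilon_t,\qquad E(\epsilon_t|X_t)=0,\qquad \int\eta_B\,d\lambda=0.\tag{1}$$
The $\eta_B$ are the targets of marginal integration with uniform weights. The specification of Camlong-Viot et al. (2006) has one continuous, one discrete and one mixed block.

Let $\mathcal H$ be the space of square integrable functions $h=h_0+\sum_Bh_B$, with $h_0$ constant and $\int h_B\,d\lambda=0$. These terms are orthogonal in $L^2(\lambda)$. We write
$$h_{-B}=\sum_{B'\ne B}h_{B'},\qquad \|h\|_{(k)}=|h_0|+\sum_B\|h_B\|_{C^k},$$
where $k\ge1$ is an integer and derivatives refer to continuous arguments. The density of $X_t$ is $f$ and that of $X_{B,t}$ is $f_B$. The conditional density of the remaining regressors $X_{-B,t}$ given $X_{B,t}=u$ is $f(v|u)$.

For $i\in J$ define
$$U_i=\{j\in J:\ i+j\in J\}.$$
Under stationarity,
$$\big(Y_t,(Y_{t-j})_{j\in U_i}\big)\ \overset{d}{=}\ \big(Y_{t-i},(Y_{t-i-j})_{j\in U_i}\big).\tag{2}$$
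The right hand side is a subvector of $X_t$, so its law is determined by $f$. We call a block $B$ *shiftable* if $B\subset U_i$ for some $i\in J$. In particular, a block consisting of a single lag is shiftable exactly when that lag is the difference of two elements of $J$.

For a shiftable block, (2) shows that $\mu_B(u)=E(Y_t|X_{B,t}=u)$ is a ratio of two integrals of $f$, and hence known. By (1),
$$\mu_B(u)=\omega+\eta_B(u)+\int m_{-B}(v)f(v|u)\,\lambda(dv).\tag{3}$$
The unwanted terms in (3) form an expectation:
$$E\left[Y_t\frac{f(X_{-B,t}|u)}{f(X_t)}\right]=\iint m(u',v)f(v|u)\,\lambda(du')\lambda(dv)=\omega+\int m_{-B}(v)f(v|u)\,\lambda(dv).\tag{4}$$
We therefore propose the estimator
$$\tilde\eta_B(u)=\mu_B(u)-\frac1n\sum_{t=1}^n\xi_t(u),\qquad \xi_t(u)=Y_t\frac{f(X_{-B,t}|u)}{f(X_t)}.\tag{5}$$

The following assumptions will be used.

**(H.1)** The process $(W_t)$ is strictly stationary, (1) holds with $m\in\mathcal H$, and $b\le f\le 1/b$ for some $b\in(0,1)$.

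**(H.2)** The strong mixing coefficients of $(W_t)$ satisfy $\alpha(s)\le As^{-a}$, with $a>2$. For $s\ge p$, the pair $(X_0,X_s)$ has a density bounded by $A$.

**(H.3)** $\|m\|_{(k)}\le L$.

**(H.4)** The density $f$ is of class $C^k$. It is the design density of at least one Markov chain $(W_t)$ of order $p$ that satisfies (H.1), has a regression function $m^0$ of class $C^k$, and gives $(W_t,\dots,W_{t-p})$ a density bounded away from zero and infinity.

The mixing rate in (H.2) is the one that Camlong-Viot et al. (2006) require for discrete components when the response is bounded. We bound the joint density of the whole vector of regressors, but only for $s\ge p$, since otherwise $X_0$ and $X_s$ may share coordinates. Assumption (H.4) concerns $f$ alone. It says that $f$ is compatible with the model in a nondegenerate way, and it does not require the observed process to be Markov. The uniform density $f\equiv1$ satisfies it.

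**Theorem 1** *Assume (H.1) and $\sum_s\alpha(s)<\infty$, and let $B$ be shiftable. Then, for almost every $u$, and for every $u$ if $f$ and $m$ are continuous,*
$$E\tilde\eta_B(u)=\eta_B(u),\qquad \operatorname{Var}\tilde\eta_B(u)\le\frac{2p+1+8\sum_{s\ge1}\alpha(s)}{b^6\,n},$$
*and*
$$\sqrt n\,\big(\tilde\eta_B(u)-\eta_B(u)\big)\to_d N\Big(0,\ \sum_{s\in\mathbb Z}\operatorname{Cov}\big(\xi_0(u),\xi_s(u)\big)\Big).$$

No bandwidth is involved. For instance, in
$$Y_t=\omega+\eta_1(Y_{t-1},\dots,Y_{t-p+1})+\eta_2(Z_t)+\eta_3(Y_{t-p})+\epsilon_t,$$
the unrestricted function $\eta_1$ of $p-1$ continuous variables is estimated at the root-n rate.

The estimator is also stable. Replacing $f$ by a density $\tilde f$ with the same bounds changes (5) by at most a constant times $\sup|\tilde f-f|$. The root-n rate therefore persists when $f$ is known only up to a uniform error of order $n^{-1/2}$.

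## 3 Identification and Optimal Rates

We now show that, locally, (2) accounts for everything that $f$ says about $m$. Define
$$\mathcal N_f=\Big\{h\in\mathcal H:\ E\big[h(X_t)\,\big|\,(Y_{t-j})_{j\in U_i}\big]=0\ \text{ for all } i\in J\Big\}.$$
When $U_i$ is empty, the condition means $Eh(X_t)=0$. The space $\mathcal N_f$ depends on the process only through $f$. For a block $B$ and a point $u$, let
$$M_B(u,\delta)=\sup\big\{|h_B(u)|:\ h\in\mathcal N_f,\ \|h\|_{(k)}\le1,\ \|h\|_2\le\delta\big\},$$
$$R_n(B,u)=\inf_{\hat\eta}\ \sup\ \big[E(\hat\eta-\eta_B(u))^2\big]^{1/2}.$$
The last supremum is over all processes that satisfy (H.1)–(H.3) and have design density $f$. The estimator $\hat\eta$ may use $f$.

**Theorem 2** *i) If two processes satisfy (H.1) with the same $f$, their regression functions differ by an element of $\mathcal N_f$. Conversely, under (H.4) there is $c>0$ such that, for every $h\in\mathcal N_f$ with $\|h\|_\infty\le c$, the function $m^0+h$ is the regression function of a stationary Markov chain of order $p$ with design density $f$.*

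*ii) Assume (H.4), and let $A$ and $L$ be large enough, depending on $a$ and on the chain in (H.4). Then there are $c,C>0$ such that, for all $n$, $B$ and $u$,*
$$c\,M_B(u,n^{-1/2})\le R_n(B,u)\le C\,M_B(u,n^{-1/2}).$$

The description of a minimax risk by a modulus of continuity follows Donoho and Liu (1991). The new ingredient is the converse in i). A change in an autoregression function normally changes the stationary law, and here $f$ must be kept exactly fixed. Evaluating the modulus gives the following rates.

**Theorem 3** *Under the assumptions of Theorem 2.ii, let $B$ contain $d\ge0$ continuous regressors, and let the continuous coordinates of $u$ lie in $(0,1)$.*

*i) If $B$ is shiftable, then $R_n(B,u)$ is either zero for all $n$ or of exact order $n^{-1/2}$.*

*ii) If $B$ is not shiftable, then $R_n(B,u)=O(n^{-k/(2k+d)})$. This order is exact when $f\equiv1$. It is exact for every $f$ satisfying (H.4) when each $U_i$ is contained in a single block.*

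*iii) If $B$ is shiftable but $f$ is unknown, so that the supremum runs over all processes satisfying (H.1)–(H.3) with $A$ and $L$ large enough, then the minimax risk is at least $c\,n^{-k/(2k+d)}$.*

A component with a continuous argument is therefore root-n estimable for all known densities satisfying (H.4) if and only if its block is shiftable. Part iii) is a classical type of bound, included to confirm that the gain comes from knowing $f$.

It remains to consider the case where some $U_i$ meets two blocks. Let $m\in\mathcal H$ be of class $C^k$, with $0<m<1$. Let $\mathcal Q_m$ be the set of strictly positive $C^k$ transition densities $Q$ of order $p$ for $(W_t)$ under which
$$E(Y_t|W_{t-1},\dots,W_{t-p})=m(X_t).$$
This set is not empty, as is seen by tilting the uniform law exponentially in $Y_t$. It is an open subset of a closed affine subspace of $C^k$, and hence a Baire space. Each $Q\in\mathcal Q_m$ has a unique stationary law, whose design density is denoted by $f_Q$.

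**Theorem 4** *Suppose that some $U_i$ contains two lags from different blocks. Let $m$ be as above, and suppose that it is not constant in the lag $p$, for almost every value of the other regressors. Then $\mathcal N_{f_Q}=\{0\}$ for all $Q$ in a dense $G_\delta$ subset of $\mathcal Q_m$. For these $Q$, every process that satisfies (H.1) with design density $f_Q$ has regression function $m$.*

The condition on the lags is necessary. If it fails, Theorem 3.ii applies to the block containing the lag $p$, which is never shiftable, and so no density satisfying (H.4) determines $m$.

Generic injectivity of conditional expectation operators has been studied in instrumental variable models (Chen, Chernozhukov, Lee and Newey, 2014; Andrews, 2017). Here the operator cannot be perturbed freely, because it must come from a stationary process with the prescribed regression function. Theorem 4 is an identification result, and we claim no stability of it under errors in $f$.

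## 4 An application: Seasonal models and short panels

Suppose that each lag forms its own block. The lag condition of Theorem 4 then says that some element of $J$ is a difference of two elements of $J$ in two ways. Table 1 lists some specifications that are natural for quarterly data.

| Lags $J$ | Root-n estimable for every $f$ | Rate $n^{-k/(2k+1)}$ at $f\equiv1$ | $f$ generically determines $m$ |
|---|---|---|---|
| $1,4$ | none | $1,4$ | no |
| $1,2$ | $1$ | $2$ | no |
| $1,2,4$ | $1,2$ | $4$ | no |
| $1,4,5$ | $1,4$ | $5$ | no |
| $1,4,5,8$ | $1,4$ | $5,8$ | yes |
| $1,\dots,p$, with $p\ge3$ | $1,\dots,p-1$ | $p$ | yes |

Table 1: *Consequences of Theorems 1, 3 and 4, under their assumptions. In the rows marked "no", the nonparametric rate is exact for every $f$ satisfying (H.4).*

The last row has a meaning for panels. In the absence of $Z_t$, the density $f$ is the law of $p$ consecutive waves, whereas the regression equation involves $p+1$ waves. Under the conditions of Theorem 4, a stationary additive autoregression of order $p\ge3$ is thus generically identified from a panel in which no response is ever observed together with all its regressors. By contrast, in a Gaussian linear autoregression $p$ waves leave the last partial autocorrelation free.

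When the lag condition of Theorem 4 holds, the rate can vary with $f$. Take $J=\{1,2,3\}$ and a set $I$ of positive integers, and let
$$f(y_1,y_2,y_3)=1+\sum_{l\in I}2^{-l-1}\cos(2\pi ly_1)\cos(2\pi ly_2)\cos(\pi ly_3).$$
All bivariate marginals are uniform. The chain with transition density $f(y_0,y_1,y_2)$ has design density $f$ and regression function $1/2$, so (H.4) holds. The condition associated with $U_1=\{1,2\}$ implies the others, and it reads
$$h_0+h_1(y_1)+h_2(y_2)+\sum_{l\in I}2^{-l-1}\cos(2\pi ly_1)\cos(2\pi ly_2)\int h_3(y)\cos(\pi ly)\,dy=0.$$
By orthogonality, $\mathcal N_f$ is the closed span of the functions $\cos(\pi ly_3)$ with $l\ge1$, $l\notin I$. At an interior point $u\ne1/2$, the minimax risk for the third lag is therefore of order $n^{-k/(2k+1)}$ if $I$ is empty. It is of order $n^{-1/2}$ if $I=\{2,3,\dots\}$, and it is zero if $I=\{1,2,\dots\}$.

Our lower bounds concern model (1), in which the errors are restricted only in conditional mean. We have not determined the optimal constants, or the further gains that independent innovations might allow.

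## Appendix

Throughout, $c$ and $C$ are positive constants. We write $w_s=(y_s,z_s)$ for the value of $W_{t-s}$, so that $X_t$ takes the value $x=((y_j)_{j\in J},z_1)$.

We use the following standard consequence of Doeblin's condition. Suppose that a chain of order $p$ has a transition density with values in $[c,1/c]$, and put $V_t=(W_t,\dots,W_{t-p+1})$. For $s\ge p$, the $s$-step transition densities of $V_t$ lie in $[c^p,c^{-p}]$, and so does its unique stationary density. The $s$-step laws are within $C\rho^s$ of the stationary law in total variation, where $C$ and $\rho<1$ depend only on $c$ and $p$. In particular, (H.2) holds with $A$ depending only on $c$, $p$ and $a$.

### Proof of Theorem 1

Subtracting (4) from (3) gives unbiasedness for almost every $u$. If $f$ and $m$ are continuous, both sides are continuous in $u$, so it holds everywhere.

The variable $\xi_t(u)$ is a function of $(W_t,\dots,W_{t-p})$ with values in $[0,b^{-3}]$. Hence $|\operatorname{Cov}(\xi_0(u),\xi_s(u))|$ is at most $b^{-6}$ for $0\le s\le p$, and at most $4b^{-6}\alpha(s-p)$ for $s>p$. Summing gives the variance bound.

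A bounded stationary sequence with summable mixing coefficients satisfies the central limit theorem, with variance equal to the sum of its autocovariances (Ibragimov and Linnik, 1971, Theorem 18.5.4). If this sum is zero, the convergence holds in mean square. ∎

### Proof of Theorem 2.i

By (1), the conditional expectations of $m(X_t)$ and $Y_t$ given $(Y_{t-j})_{j\in U_i}$ coincide. By (2), the latter is determined by $f$. This proves the first assertion.

For the converse, let $h\in\mathcal N_f$ be bounded. Write the Hoeffding (1948) decomposition of $hf$ with respect to $\lambda$,
$$hf=\sum_Sg_S.$$
Here $S$ runs over sets of regressors, and $g_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. The function $g_S$ is an alternating sum of the marginals of $hf$ on subsets of $S$. Since $h\in\mathcal N_f$, the marginal of $hf$ on each $U_i$ vanishes. Hence
$$g_S=0\quad\text{whenever } S\subset U_i \text{ for some } i\in J,\tag{6}$$
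and this includes $S=\emptyset$.

Put $G_{S,0}=12(y_0-\frac12)g_S$. Let $G_{S,r}$ be the same function with every time index increased by $r$. Define
$$\Delta(w_0,\dots,w_p)=\sum_S\sum_rG_{S,r},$$
where $r\ge0$ runs over the values for which no index exceeds $p$. Each $G_{S,r}$ integrates to zero in each of its arguments, and
$$\|\Delta\|_\infty\le C\|h\|_\infty,\qquad\|\Delta\|_2\le C\|h\|_2.\tag{7}$$
We need the two following points:
$$\int\Delta(w,w_1,\dots,w_p)\,\lambda(dw)=\int\Delta(w_1,\dots,w_p,w)\,\lambda(dw),\tag{8}$$
$$\text{the marginal of }\Delta\text{ on }(y_0,x)\text{ is }\ 12(y_0-\tfrac12)h(x)f(x).\tag{9}$$

*Proof of (8).* Integrating out the first argument removes exactly the terms with $r=0$. Integrating out the last removes exactly the terms whose largest index is $p$. The two remaining families of terms correspond to each other under a shift of one time unit.

*Proof of (9).* A term survives only if all its arguments are among $(y_0,x)$. For $r\ge1$ this requires $r\in J$. It also requires that $S$ contain no coordinate of $z_1$, and that $j+r\in J$ for all $j\in S$. Then $S\subset U_r$, and the term vanishes by (6). The terms with $r=0$ add up to the function in (9).

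Now let $\pi^0$ be the density of $(W_t,\dots,W_{t-p})$ for the chain in (H.4). By (7), when $\|h\|_\infty$ is small enough, $\pi^h=\pi^0+\Delta$ is a probability density between $\pi^0/2$ and $3\pi^0/2$. By (8), its first $p$ and its last $p$ arguments have the same law. It is therefore the law of $p+1$ consecutive terms of a stationary Markov chain of order $p$. Since
$$\int12(y-\tfrac12)\,dy=0,\qquad \int12y(y-\tfrac12)\,dy=1,$$
relation (9) shows that this chain has design density $f$ and regression function $m^0+h$. ∎

### Proof of Theorem 2.ii

Write $M=M_B(u,n^{-1/2})$.

*Lower bound.* Take $h\in\mathcal N_f$ with $\|h\|_{(k)}\le1$ and $\|h\|_2\le n^{-1/2}$. For a small fixed $\kappa>0$, consider the chains given by $\pi^0$ and $\pi^{\kappa h}$. Their transition densities are bounded above and below, uniformly in $h$. Both therefore satisfy (H.1)–(H.3) when $A$ and $L$ are large.

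The sample is a function of $W_{1-p},\dots,W_n$. By the chain rule, the initial state and each of the $n$ transitions contribute at most $\mathrm{KL}(\pi^{\kappa h},\pi^0)$ to the Kullback–Leibler divergence. By (7), the total is at most
$$(n+1)\int\frac{(\pi^{\kappa h}-\pi^0)^2}{\pi^0}\,d\lambda\le C\kappa^2\le\frac12$$
for $\kappa$ small enough. By Pinsker's inequality, the two sample laws $P_0$ and $P_1$ are within $1/2$ in total variation. If $\theta_0$ and $\theta_1$ are the two values of $\eta_B(u)$, every estimator satisfies
$$\max_{l=0,1}E_l(\hat\eta-\theta_l)^2\ge\frac{(\theta_1-\theta_0)^2}4\int\min(dP_0,dP_1)\ge\frac{(\theta_1-\theta_0)^2}8.\tag{10}$$
Since $\theta_1-\theta_0=\kappa h_B(u)$, the supremum over $h$ gives $R_n(B,u)\ge cM$.

*Upper bound.* Let $\mathcal E$ be the space of $C^k$ elements of $\mathcal N_f$. Give $\mathcal E\times L^2(\lambda)$ the norm $\|h\|_{(k)}+\sqrt n\|g\|_2$. By homogeneity, the functional $(h,h)\mapsto h_B(u)$ has norm at most $M$ on the diagonal. The Hahn–Banach theorem then provides $\gamma\in L^2(\lambda)$ such that
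$$\|\gamma\|_2\le M\sqrt n,\qquad\Big|h_B(u)-\int\gamma h\,d\lambda\Big|\le M\|h\|_{(k)}\quad\text{for all }h\in\mathcal E.$$
Consider the estimator
$$\hat\eta=m^0_B(u)+\frac1n\sum_{t=1}^n\gamma(X_t)e_t,\qquad e_t=\frac{Y_t-m^0(X_t)}{f(X_t)}.$$
Its expectation is $m_B^0(u)+\int\gamma(m-m^0)\,d\lambda$. By part i), $m-m^0\in\mathcal E$, so the bias is at most $2LM$ in absolute value.

For the variance we use interpolation, as in Bradley and Bryc (1985). For $s>p$, let $\Gamma_s(g,g')=\operatorname{Cov}(g(X_0)e_0,g'(X_s)e_s)$. Since $|e_t|\le1/b$, the two parts of (H.2) give
$$|\Gamma_s(g,g')|\le C\alpha(s-p)\|g\|_\infty\|g'\|_\infty,\qquad|\Gamma_s(g,g')|\le C\|g\|_1\|g'\|_1.$$
The associated operator thus has norm at most $C\alpha(s-p)$ from $L^\infty$ to $L^1$, and at most $C$ from $L^1$ to $L^\infty$. The Riesz–Thorin theorem yields
$$|\Gamma_s(\gamma,\gamma)|\le C\alpha(s-p)^{1/2}\|\gamma\|_2^2,$$
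which is summable because $a>2$. The covariances with $0\le s\le p$ are at most $C\|\gamma\|_2^2$ by the Cauchy–Schwarz inequality. Hence $\operatorname{Var}\hat\eta\le C\|\gamma\|_2^2/n\le CM^2$. ∎

### Proof of Theorem 3

*Part i).* Theorem 1 gives $R_n(B,u)=O(n^{-1/2})$. If $h_B(u)=0$ for all $h\in\mathcal E$, then $M_B(u,\cdot)=0$. Otherwise, the multiples of a single $h$ give $M_B(u,\delta)\ge c\delta$ for $\delta\le1$. Theorem 2.ii concludes the argument.

*Part ii).* Smoothing $h_B$ around $u$ with a kernel of order $k$ and a small bandwidth $\tau$ gives
$$|h_B(u)|\le C\big(\tau^{-d/2}\|h\|_2+\tau^k\|h\|_{(k)}\big).$$
Hence $M_B(u,\delta)\le C\delta^{2k/(2k+d)}$, which is the upper bound.

For the lower bound, first let $d\ge1$. Take a smooth compactly supported $K$ with $\int K=0$ and $K(0)=1$. For small $\tau$, put
$$\varphi(x_B)=\tau^k\prod_{l\ \mathrm{continuous}}K\Big(\frac{x_l-u_l}\tau\Big)\prod_{l\ \mathrm{discrete}}\big(\mathbb I(x_l=u_l)-\lambda\{u_l\}\big),$$
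where the products run over the coordinates of $B$. This function integrates to zero in each of these coordinates, and
$$\varphi(u)\ge c\tau^k,\qquad\|\varphi\|_{C^k}\le C,\qquad\|\varphi\|_2\le C\tau^{k+d/2}.$$

The space $\mathcal H$ is closed in $L^2(f\,d\lambda)$, because $f$ is bounded above and below. Let $h$ be the orthogonal projection of $\varphi/f$ onto it. Then $\|h\|_2\le C\tau^{k+d/2}$, and for each block $B'$,
$$E[h(X_t)|X_{B',t}]=E[(\varphi/f)(X_t)|X_{B',t}]=\mathbb I(B'=B)\,\frac{\varphi(X_{B,t})}{f_B(X_{B,t})}.\tag{11}$$

We check that $h\in\mathcal N_f$ in the two cases of the theorem.

- Suppose that each $U_i$ lies in a single block. If this block is not $B$, the condition associated with $U_i$ follows from (11). If it is $B$, then $U_i\ne B$, since $B$ is not shiftable. The condition then follows from (11) by integrating $\varphi$ over a coordinate of $B\setminus U_i$.
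- Suppose that $f\equiv1$. Then $h=\varphi$, and the conditions hold because $B\setminus U_i$ is never empty.

Equation (11) can be written as
$$h_{B'}(u')=\mathbb I(B'=B)\frac{\varphi(u')}{f_B(u')}-h_0-\int h_{-B'}(v)f(v|u')\,\lambda(dv).$$
Since $f$ is $C^k$ and bounded below, the last two terms have $C^k$ norm at most $C\|h\|_2$. Thus $\|h\|_{(k)}\le C$ and $h_B(u)\ge c\tau^k-C\tau^{k+d/2}$. Taking $\tau^{k+d/2}=\delta$ and dividing $h$ by a constant gives $M_B(u,\delta)\ge c\delta^{2k/(2k+d)}$ for small $\delta$.

If $d=0$, use $\varphi=\mathbb I(x_B=u)-\lambda\{u\}$. The block $B$ contains no lag, and the same argument gives $h\in\mathcal E$. By (11), $h\ne0$, so
$$\lambda\{u\}\,h_B(u)=\int\varphi h\,d\lambda=\int h^2f\,d\lambda>0.$$
Hence $M_B(u,\delta)\ge c\delta$ for $\delta\le1$. In both cases Theorem 2.ii gives the result.

*Part iii).* Here $d\ge1$. Compare the independent uniform process with the stationary chain whose transition density is $1+12(y_0-\frac12)\varphi(x_B)$. For small $\tau$ both satisfy (H.1)–(H.3), and their regression functions are $1/2$ and $1/2+\varphi$.

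Start both from a state $V_{-p}$ drawn from the stationary law of the second chain. This does not affect the law of either sample. Each of the next $n+p$ transitions contributes at most $C\|\varphi\|_2^2$ to the divergence. Take $\tau=cn^{-1/(2k+d)}$ with $c$ small and apply (10). ∎

### Proof of Theorem 4

Fix $j<j'$ in $U_i$, belonging to different blocks. For $Q\in\mathcal Q_m$, let $\pi_Q$ be the stationary density of $V_t$. It is positive and $C^k$, being a mixture of $p$-step transition densities. Let $T$ be the transition operator,
$$TF(w_1,\dots,w_p)=\int F(w_0,\dots,w_{p-1})\,Q(w_0|w_1,\dots,w_p)\,\lambda(dw_0).$$
For a function $g(w_0,\dots,w_p)$, write $[g]_r=g(W_{t-r},\dots,W_{t-r-p})$.

Call $g$ a test function if it is $C^\infty$ and vanishes whenever one of $y_0,\dots,y_p$ is near $0$ or $1$. Let $\mathcal G_j$ be a countable family of test functions that is dense in $L^2(\lambda)$. For $1\le s<j$, let $\mathcal G_s$ be a countable family of test functions that is contained and dense in the subspace defined by
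$$\int g\,\lambda(dw_0)=\int y_0\,g\,\lambda(dw_0)=0.\tag{12}$$
Such a family is obtained from $\mathcal G_j$ by subtracting from each $g$ its two moments in (12), multiplied by fixed functions of $y_0$ in $C_c^\infty(0,1)$ that are dual to $1$ and $y_0$. Define
$$\Lambda_{s,g}(Q,h)=E_Q\big(h(X_t)[g/Q]_s\big).$$

By Theorem 2.i, it is enough to prove the two following points.

**(13)** For all $Q$ in a dense $G_\delta$ subset of $\mathcal Q_m$, we have $\Lambda_{s,g}(Q,h)=0$ for all $h\in\mathcal N_{f_Q}$, $1\le s\le j$ and $g\in\mathcal G_s$.

**(14)** If $h\in\mathcal H$ and $\Lambda_{s,g}(Q,h)=0$ for all these $s$ and $g$, then $h=0$.

We first establish two auxiliary facts.

*A perturbation formula.* Let $Q$ and $Q'=Q+D$ belong to $\mathcal Q_m$, with $e=\|D\|_\infty\le\frac12\min Q$. For an integrable $F=F(V_{t-1})$,
$$E_{Q'}F=E_QF+\sum_{r\ge1}E_Q\big(F\,[D/Q]_r\big)+O(e^2)\|F\|_1,\tag{15}$$
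and the $r$-th term is bounded by $C\rho^re\|F\|_1$. The constants depend only on $Q$.

To see this, note that $T$ is bounded on $L^1$ and that $T^p$ is bounded from $L^1$ to $L^\infty$. Doeblin's condition then gives $\|T^{r-1}F-E_QF\|_1\le C\rho^r\|F\|_1$. Let $T'$ be the operator of $Q'$. The difference $T'-T$ annihilates constants and has norm at most $e$ on $L^1$. Hence $F_r=(T'-T)T^{r-1}F$ satisfies $\|F_r\|_1\le C\rho^re\|F\|_1$. By stationarity,
$$\sum_{r\ge1}\int F_r\,\pi_{Q'}\,d\lambda=\sum_{r\ge1}\int(T^{r-1}F-T^rF)\,\pi_{Q'}\,d\lambda=E_{Q'}F-E_QF.$$
As $F$ is arbitrary, this implies
$$\|\pi_{Q'}-\pi_Q\|_\infty\le Ce.\tag{16}$$
Replacing $\pi_{Q'}$ by $\pi_Q$ in the first sum therefore costs $O(e^2)\|F\|_1$. Since $\int F_r\pi_Q\,d\lambda=E_Q(F[D/Q]_r)$, we obtain (15).

*An oscillation bound.* Let $\Phi$ be a continuous function of finitely many $w_l$. Let $\nu$ be an integer vector with $\nu_j\ne0$ and $\nu_{j'}\ne0$. Then, as $N\to\infty$,
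$$\sup_{h\in\mathcal H,\ \|h\|_2\le1}\Big|\int h(x)\,\Phi\,\cos\Big(N\sum_l\nu_ly_l\Big)d\lambda\Big|\to0.\tag{17}$$
If $\Phi$ is $C^k$ and vanishes when $y_j$ or $y_{j'}$ is near $0$ or $1$, the supremum is $o(N^{-k})$.

Indeed, $j$ and $j'$ lie in different blocks, so each component of $h$ is free of $y_j$ or of $y_{j'}$. Integrate first in that variable and apply the Riemann–Lebesgue lemma. The convergence is uniform in the other variables because $\Phi$ is uniformly continuous. For the second assertion, first integrate by parts $k$ times.

*Proof of (13).* Fix $s$, $g\in\mathcal G_s$ and a rational $\zeta>0$. Let $\mathcal F$ be the set of $Q\in\mathcal Q_m$ for which some $h\in\mathcal N_{f_Q}$ satisfies $\|h\|_2\le1$ and $|\Lambda_{s,g}(Q,h)|\ge\zeta$. There are countably many such sets. By Baire's theorem, it suffices to show that each is closed and has empty interior.

By (16), $f_Q$ depends continuously on $Q$ in the uniform norm. So does the bounded function that represents the linear functional $\Lambda_{s,g}(Q,\cdot)$. Since the unit ball of $\mathcal H$ is weakly compact, $\mathcal F$ is closed.

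Now fix $Q\in\mathcal Q_m$ and $\kappa>0$. Put $c_N=\cos(Ny_{j-s}+2Ny_{j'-s})$ and
$$D_N=\kappa N^{-k}g\,c_N\quad\text{if }s<j,\qquad D_N=-\kappa N^{-k-2}\frac{\partial^2(g\,c_N)}{\partial y_0^2}\quad\text{if }s=j.$$
In both cases $D_N$ satisfies (12). In the first case this is because $c_N$ is free of $w_0$, and in the second it follows by integration by parts. Moreover,
$$\|D_N\|_{C^k}\le C\kappa,\qquad D_N=\kappa N^{-k}\big(g\,c_N+O(N^{-1})\big)\ \text{ uniformly}.$$
Thus $Q_N=Q+D_N$ belongs to $\mathcal Q_m$ for large $N$.

Let $\chi\in C_c^\infty(0,1)$ equal one at every $y$-coordinate of the support of $g$, and put
$$\Psi_N=2\chi(y_j)\chi(y_{j'})\cos(Ny_j+2Ny_{j'}).$$
If $h\in\mathcal N_{f_{Q_N}}$, then $E_{Q_N}(h\Psi_N)=0$, because $j,j'\in U_i$. We expand this expectation by (15). The following estimates are uniform over $h\in\mathcal H$ with $\|h\|_2\le1$.

- The term $E_Q(h\Psi_N)$ is $o(N^{-k})$, by the second form of (17). The remainder is $O(N^{-2k})=o(N^{-k})$.
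- The term $r=s$ contains the same cosine twice. The identity $2\cos^2\theta=1+\cos2\theta$ and (17) show that it equals $\kappa N^{-k}\big(\Lambda_{s,g}(Q,h)+o(1)\big)$.
- Let $r\ne s$ and $q=r-s$. The product of the two cosines is a combination of the cosines of $N\{y_j+2y_{j'}\pm(y_{j+q}+2y_{j'+q})\}$. Since $q\ne0$, the coefficient of $y_j$ inside the braces is $1$ or $1\pm2$, and that of $y_{j'}$ is $2$ or $2\pm1$. Neither vanishes, so the term is $o(N^{-k})$ by (17).

The $r$-th term is also bounded by $C\rho^rN^{-k}$, so these estimates may be summed over $r$. We conclude that
$$\sup\big\{|\Lambda_{s,g}(Q,h)|:\ h\in\mathcal N_{f_{Q_N}},\ \|h\|_2\le1\big\}\to0.$$
Since $Q_N\to Q$ uniformly, the same holds with $\Lambda_{s,g}(Q_N,h)$ in place of $\Lambda_{s,g}(Q,h)$. Hence $Q_N\notin\mathcal F$ for large $N$, while $\|Q_N-Q\|_{C^k}\le C\kappa$. As $\kappa$ is arbitrary, $\mathcal F$ has empty interior.

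*Proof of (14).* Regard $h$ as a function of $V_{t-1}$, and put $H_s=T^{s-1}h$, which is square integrable. By the Markov property,
$$\Lambda_{s,g}(Q,h)=\int H_s(w_0,\dots,w_{p-1})\,\pi_Q(w_1,\dots,w_p)\,g(w_0,\dots,w_p)\,d\lambda.$$
Since $\mathcal G_j$ is dense in $L^2(\lambda)$, we have $H_j=0$.

Suppose that $H_{s+1}=0$ for some $1\le s<j$. The function $H_s\pi_Q$ is orthogonal to the subspace (12). Hence $H_s=\beta_0+\beta_1y_0$, where $\beta_0$ and $\beta_1$ are free of $w_0$. They are also free of $w_p$, because $H_s$ is. Therefore
$$0=TH_s=\beta_0(w_1,\dots,w_{p-1})+\beta_1(w_1,\dots,w_{p-1})\,m(x)$$
almost everywhere. For almost every $(w_1,\dots,w_{p-1})$, the function $m$ is not constant in $y_p$. It follows that $\beta_1=0$ and then $\beta_0=0$, so $H_s=0$. By downward induction, $h=H_1=0$. ∎
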